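# HOW MANY INERTIAL TERMS DOES ACCELERATION NEED? A DIMENSION THRESHOLD FOR MULTIVALUED FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

We determine how many inertial terms are needed to accelerate the search for a fixed point of a multivalued demicontractive mapping on $\mathbb R^d$, when the method has no control over which value of the mapping it receives. The answer is $d-1$. With at most $d-2$ terms and arbitrary coefficients, the best worst-case residual after $N$ evaluations is exactly that of Mann's iteration, of order $N^{-1/2}$. With $d-1$ terms, a residual of order $e^{-N/(5d)}$ is attainable. An obstruction remains for symmetric linear contractions evaluated with a worst-case relative error $\eta$, however small $\eta>0$ is: with $m$ terms, residual $\varepsilon$ can require a constant multiple of $(\ln(1/\varepsilon))^{\lfloor d/(m+2)\rfloor}$ evaluations. The lower bounds hold for all methods that form affine combinations of stored points and evaluations and keep at most $m+1$ points between steps.

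**Keywords:** fixed point problem, equilibrium problem, demicontractive mapping, inertial term, limited memory, lower bound.

**MSC2020:** 47H04, 47J25, 65F10, 65K15, 90C60.

## 1. Introduction

Let $H$ be a real Hilbert space and let $CB(H)$ be the family of its nonempty closed bounded subsets. Given $T:H\to CB(H)$, the fixed point problem asks for $p\in H$ with
$$p\in Tp. \tag{1}$$
Given a nonempty closed convex set $C\subset H$ and a bifunction $f:H\times H\to\mathbb R$, the equilibrium problem asks for $p\in C$ with
$$f(p,y)\ge 0,\quad\forall y\in C. \tag{2}$$
We write $F(T)$ and $EP(f,C)$ for the two solution sets.

The basic method for (1) is Mann's iteration [14], $x_{n+1}=x_n+\lambda(y_n-x_n)$, where $y_n$ is an arbitrary element of $Tx_n$. For (2), the extragradient method [19] plays the same role. Since Polyak [18], inertial terms have been a standard device for speeding up such iterations, and schemes with several of them have been studied, see [2]. Jolaoso and Aphane [8] used inertia to find common solutions of (1) and (2) for multivalued demicontractive mappings and pseudomonotone bifunctions. Wang, Yao and Yin [20] added a second extrapolation with the aim of further acceleration. They proved strong convergence, but no rate. A general scheme with $m$ inertial terms has the following form.

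**Algorithm 1.1.** **Initialization.** *Take $x_{-m}=\dots=x_0$ and set $n=0$.*

**Step 1.** *Choose real numbers $\alpha_{n,j}$, compute*
$$u_n=x_n+\sum_{j=1}^m\alpha_{n,j}(x_{n+1-j}-x_{n-j}),$$
*and receive some $y_n\in Tu_n$.*

**Step 2.** *Choose real numbers $\beta_{n,j},\lambda_n$ and compute*
$$x_{n+1}=x_n+\sum_{j=1}^m\beta_{n,j}(x_{n+1-j}-x_{n-j})+\lambda_n(y_n-u_n).$$

**Step 3.** *Increase $n$ by one and return to Step 1.*

The question behind this line of work is whether additional terms improve the guaranteed rate, and how many are needed.

Classical lower bounds, such as those of Nemirovsky [17], let the dimension grow with the number $N$ of steps, and then hold for every $m$. The closest to our setting is due to Guille-Escuret et al. [5], who showed in this way that gradient descent is optimal under a restricted secant inequality and an upper error bound. Such bounds do not distinguish one value of $m$ from another. Recent results on the memory of particular families of methods include [10, 11].

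A second group of results limits the number of stored bits, see Marsden et al. [15], Blanchard [1], and Yu and Blanchard [21]. The last two papers treat feasibility problems with separation oracles, which are closely related to (1). These works allow arbitrary query points, whereas we allow unlimited information and restrict the points that can be formed. The two models are not comparable.

A third group concerns inexact arithmetic. Greenbaum [3] showed that perturbed conjugate gradient recurrences behave like exact ones for a larger matrix whose eigenvalues lie in tiny intervals. Musco, Musco and Sidford [16] showed that a polynomial which is small on logarithmically many such intervals may need a degree polynomial in the condition number. This limits what Greenbaum's analysis can give, but is not a lower bound for algorithms. Potential theory for spectra with several scales also appears in [9].

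In this paper we prove the following results in $\mathbb R^d$. All of them concern the worst case over the choice of $y_n\in Tu_n$.

- For multivalued demicontractive mappings and $m\le d-2$, no choice of coefficients improves the guarantee of Mann's iteration, even by a constant factor. For $m=d-1$, a geometric rate is attainable (Theorem 3.1). Thus a second inertial term gives an exponential gain in $\mathbb R^3$ and no gain in $\mathbb R^4$. The geometric rate extends to common solutions of (2) and finitely many problems (1), for pseudomonotone Lipschitz-type $f$ (Corollary 3.1).
- For linear nonexpansive mappings evaluated with relative error $\eta\in(0,1/2]$, a number of evaluations polynomial in $d$ and $\ln(1/\varepsilon)$ requires $m$ to be proportional to $d$. Moreover, the infinite-dimensional lower bounds $N^{-1}$ and $N^{-2}$, for orthogonal and symmetric mappings respectively, already hold in dimension $O((m+2)\ln(1/\eta)\ln^2N)$ (Theorem 3.2 and Corollary 3.2).

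The main tool for the second result is Lemma 3.3, which runs Greenbaum's correspondence in the opposite direction: small errors can force *every* method with short memory to behave like an exact method for a larger matrix. Proposition 3.1 shows that the freedom in the choice of $y_n$ is essential.

## 2. Preliminaries

From now on $H=\mathbb R^d$ with $d\ge2$, and $\mathcal H$ is the Hausdorff metric on $CB(H)$. A mapping $T:H\to CB(H)$ is called

(i) nonexpansive if $\mathcal H(Tx,Tx')\le\|x-x'\|$ for all $x,x'\in H$;

(ii) $\kappa$-demicontractive, where $\kappa\in[0,1)$, if $F(T)\neq\emptyset$ and
$$\mathcal H(Tx,Tp)^2\le\|x-p\|^2+\kappa\operatorname{dist}(x,Tx)^2,\quad\forall x\in H,\ p\in F(T).$$

If $T$ is $\kappa$-demicontractive, $Tp=\{p\}$ and $y\in Tu$, then $\|y-p\|^2\le\|u-p\|^2+\kappa\|u-y\|^2$. Equivalently,
$$\langle g,u-p\rangle\ge\|g\|^2,\qquad g=\tfrac{1-\kappa}{2}(u-y). \tag{3}$$

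A *flat* is a nonempty affine subspace, and $\operatorname{aff}$ denotes the affine hull.

**Definition 2.1.** A *method with memory $m$* starts from $A_0=\{x_0\}$. At step $n$ it chooses $u_n\in A_n$, receives some $y_n\in Tu_n$, and then chooses a flat
$$A_{n+1}\subset\operatorname{aff}(A_n\cup\{y_n\}),\qquad\dim A_{n+1}\le m.$$
Its choices may be random and may depend on the whole history and on complete knowledge of $T$. Its residual after $N$ evaluations is
$$\operatorname{res}_N=\min_{0\le n<N}\operatorname{dist}(u_n,Tu_n).$$
We say that a statement *can be forced* if there is a rule which selects $y_n\in Tu_n$ as a function of $A_0,u_0,\dots,A_n,u_n$, and under which the statement holds for every method with memory $m$.

Algorithm 1.1 has memory $m$, with $A_n=\operatorname{aff}\{x_n,\dots,x_{n-m}\}$. Halpern's iteration [6] has memory $1$. Anderson acceleration with window $k$ has memory $O(k)$. Algorithm 3.1 of [20] has memory $2$ when $f=0$, $C=H$, one value of one mapping is used at each step, and the two starting points and the constant viscosity map coincide.

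Inexact evaluation is a special case of multivaluedness. For a linear mapping $S$ with $\|S\|\le1$ and for $\eta\in(0,1/2]$, put
$$S^\eta x=\{Ux:\ U\text{ linear},\ \|U\|\le1,\ \|Uz-Sz\|\le\eta\|z-Sz\|\ \ \forall z\in H\}.$$
The admissible $U$ form a compact convex set. Hence $S^\eta$ is nonexpansive and has compact convex values. Every $y\in S^\eta x$ satisfies $(1-\eta)\|x-Sx\|\le\|x-y\|\le(1+\eta)\|x-Sx\|$. Therefore $F(S^\eta)=F(S)$, $S^\eta p=\{p\}$ for $p\in F(S)$, and
$$\operatorname{dist}(x,S^\eta x)\ge\tfrac13\|x-y\|,\quad\forall y\in S^\eta x. \tag{4}$$
Throughout, $b=b(\eta)=\log_2(10/\eta)$.

**Lemma 2.1** ([4]). *A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

The next estimate is standard, see [19, 20]. We include the proof because $u$ need not belong to $C$.

**Lemma 2.2.** *Let $f(x,\cdot)$ be convex for every $x$. Let $f$ be pseudomonotone on $C$, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. Suppose that, for some $c_1,c_2>0$,*
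$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\quad\forall x,y,z\in H.$$
*Let $\lambda>0$ and $\mu=2\lambda\max\{c_1,c_2\}<1$. For $u\in H$, put*
$$v=\arg\min_{y\in C}\{\lambda f(u,y)+\tfrac12\|y-u\|^2\},\qquad w=\arg\min_{y\in C}\{\lambda f(v,y)+\tfrac12\|y-u\|^2\}. \tag{5}$$
*Then $\|w-p\|^2\le\|u-p\|^2-(1-\mu)\|u-v\|^2$ for all $p\in EP(f,C)$.*

*Proof.* The optimality conditions give
$$\lambda[f(u,w)-f(u,v)]\ge\langle u-v,w-v\rangle,\qquad\lambda[f(v,p)-f(v,w)]\ge\langle u-w,p-w\rangle.$$
Add them, and use $f(v,p)\le0$ and the Lipschitz-type inequality, to obtain
$$\mu(\|u-v\|^2+\|v-w\|^2)\ge\|u-v\|^2+\|v-w\|^2+\|w-p\|^2-\|u-p\|^2.\qquad\square$$

**Lemma 2.3.** *Let $\varphi$ be entire, $a\in\mathbb R$, $r>0$, $\eta\in(0,1/2]$ and $k\le K$. Suppose that $\ln|\varphi|\le k$ on $[a-\eta r,a+\eta r]$ and $\ln|\varphi|\le K$ on the disc $|z-a|\le6r$. Then*
$$\ln|\varphi(z)|\le K-\frac{K-k}{b}\quad\text{for }|z-a|\le2r.$$

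*Proof.* Substitute $z=a+\frac{\eta r}{2}(\xi+\xi^{-1})$. The circle $|\xi|=1$ is mapped onto the interval, and the circle $|\xi|=10/\eta$ is mapped into the larger disc. Each point of the smaller disc has a preimage with $1\le|\xi|\le4/\eta+1\le5/\eta$. Hadamard's three circles theorem gives the bound $k+(K-k)\ln(5/\eta)/\ln(10/\eta)$, which equals $K-(K-k)/b$. $\square$

## 3. Main results

We first treat general demicontractive mappings, and then inexact linear mappings.

**Assumption 3.1.** The mapping $T:\mathbb R^d\to CB(\mathbb R^d)$ is $\kappa$-demicontractive, $Tp=\{p\}$ for all $p\in F(T)$, and some $p\in F(T)$ satisfies $\|x_0-p\|\le R$, where $R>0$.

The following algorithm adapts the centre of gravity method [12]. With $d-1$ inertial terms the centroid need not be an admissible query point, so we query its projection onto the available flat.

**Algorithm 3.1.** **Initialization.** *Let $K_0$ be the closed ball with centre $x_0$ and radius $2R$. Set $z_0=x_0$, $k_0=0$ and $n=0$.*

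**Step 1.** *Let $u_n$ be the projection of $z_n$ onto $B_n=\operatorname{aff}\{x_n,\dots,x_{n-k_n}\}$. Receive $y_n\in Tu_n$. If $y_n=u_n$, stop.*

**Step 2.** *Put $K_{n+1}=\{z\in K_n:\langle u_n-y_n,z-u_n\rangle\le0\}$ and let $z_{n+1}$ be its centroid.*

**Step 3.** *Distinguish three cases.*

(a) *If $y_n\in B_n$, put $x_{n+1}=x_{n-k_n}$ and $k_{n+1}=k_n$.*

(b) *If $y_n\notin B_n$ and $k_n<d-1$, put $x_{n+1}=y_n$ and $k_{n+1}=k_n+1$.*

(c) *If $y_n\notin B_n$ and $k_n=d-1$, put $k_{n+1}=d-1$ and*
$$x_{n+1}=\begin{cases}x_{n-d+1},&\text{if }z_{n+1}\in\operatorname{aff}\{x_n,\dots,x_{n-d+2}\},\\ z_{n+1},&\text{otherwise.}\end{cases}$$

**Step 4.** *Increase $n$ by one and return to Step 1.*

**Lemma 3.1.** *Algorithm 3.1 is an instance of Algorithm 1.1 with $m=d-1$. If $\|x_0-p\|\le R$ and all pairs $(u_n,y_n)$ satisfy (3), then*
$$\min_{n<N}\|u_n-y_n\|\le\frac{6R}{1-\kappa}\,e^{-N/(5d)}.$$

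*Proof.* By induction, $x_n,\dots,x_{n-k_n}$ are affinely independent. In each case $x_{n+1}\in B_n+\mathbb R(y_n-u_n)$, since in case (c) this set is all of $\mathbb R^d$. This proves the first assertion.

We may assume that the algorithm does not stop during the first $N$ steps. Put $g_n=\frac{1-\kappa}2(u_n-y_n)$ and $\varepsilon=\min_{n<N}\|g_n\|$. By (3), $0<\varepsilon\le\|g_0\|\le R$. If $\|z-p\|\le\varepsilon$, then $z\in K_0$ and
$$\langle g_n,z-u_n\rangle\le\varepsilon\|g_n\|-\|g_n\|^2\le0,\quad n<N.$$
Hence $K_N$ contains a ball of radius $\varepsilon$. Applied successively, this also shows that the centroids are well defined.

Call step $n$ *central* if $\langle g_n,z_n-u_n\rangle=0$. A step of type (a) is central, because $g_n$ is parallel to $B_n$ while $z_n-u_n$ is orthogonal to it. A step of type (c) ensures $z_{n+1}\in B_{n+1}$, so the following step is central. There are at most $d-1$ steps of type (b). If $G$ of the first $N$ steps are central, then $N\le G+(d-1)+(G+1)$. By Lemma 2.1,
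$$\Big(\frac{\varepsilon}{2R}\Big)^d\le\Big(1-\frac1e\Big)^{(N-d)/2},$$
which gives $\varepsilon\le3Re^{-N/(5d)}$. $\square$

For the lower bound, let $\rho$ be either $\rho(r)=\min\{r,\varepsilon\}$ with $\varepsilon>0$, or $\rho(r)=sr$ with $s\in(0,1)$. Define
$$T_\rho x=\Big\{x-\tfrac{2}{1-\kappa}\,g:\ \|g\|=\rho(\|x\|),\ \langle g,x\rangle=\|g\|^2\Big\}.$$
These sets are nonempty and compact. Every $y\in T_\rho x$ satisfies
$$\|x-y\|=\tfrac{2}{1-\kappa}\rho(\|x\|),\qquad\|y\|^2=\|x\|^2+\kappa\|x-y\|^2. \tag{6}$$
So $T_\rho$ is $\kappa$-demicontractive, $F(T_\rho)=\{0\}$ and $T_\rho0=\{0\}$. Also $\operatorname{dist}(x_n,T_\rho x_n)\to0$ implies $x_n\to0$, so the demiclosedness assumption of [20] holds.

**Lemma 3.2.** *Let $A$ be a flat with $\dim A\le d-2$, and let $D=\operatorname{dist}(0,A)$ satisfy $D>\rho(D)$. For every $u\in A$ there is $y\in T_\rho u$ such that*
$$\operatorname{dist}\big(0,\operatorname{aff}(A\cup\{y\})\big)^2\ge D^2-\rho(D)^2.$$

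*Proof.* The linear span of $A$ has dimension at most $d-1$, so there is a unit vector $q$ orthogonal to it. Write $r=\|u\|\ge D$ and $\rho=\rho(r)<r$, and put
$$g=\frac{\rho^2}{r^2}\,u+\frac{\rho\sqrt{r^2-\rho^2}}{r}\,q,\qquad y=u-\frac2{1-\kappa}\,g.$$
Then $\|g\|^2=\langle g,u\rangle=\rho^2$, so $y\in T_\rho u$. Let $a$ be the point of $A$ nearest to $0$, and put
$$\psi=\frac{a}{D^2}-tq,\qquad t=\frac{\rho}{r\sqrt{r^2-\rho^2}}.$$
We have $\langle\psi,\cdot\rangle=1$ on $A$ and $\langle\psi,g\rangle=0$. Hence $\langle\psi,\cdot\rangle=1$ on $\operatorname{aff}(A\cup\{y\})$, and this flat is at distance at least $1/\|\psi\|$ from $0$. For both choices of $\rho$, the number $t$ is nonincreasing in $r\ge D$. Therefore
$$\|\psi\|^2\le\frac1{D^2}+\frac{\rho(D)^2}{D^2(D^2-\rho(D)^2)}=\frac1{D^2-\rho(D)^2}.\qquad\square$$

**Theorem 3.1.** *Let $d\ge2$, $N\ge1$, $R>0$ and $\kappa\in[0,1)$.*

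(i) *Under Assumption 3.1, Mann's iteration with $\lambda=(1-\kappa)/2$ satisfies, for every selection,*
$$\operatorname{res}_N\le\frac{2R}{(1-\kappa)\sqrt N}. \tag{7}$$

(ii) *If $m\le d-2$, there are $T$ and $x_0$ satisfying Assumption 3.1 for which equality in (7) can be forced for all methods with memory $m$.*

(iii) *Under Assumption 3.1, Algorithm 3.1, which has $d-1$ inertial terms, satisfies, for every selection,*
$$\operatorname{res}_N\le\frac{6R}{1-\kappa}\,e^{-N/(5d)}.$$

*Proof.* Part (i) is classical. The iteration is $x_{n+1}=x_n-g_n$, and (3) gives $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|g_n\|^2$. Summation yields (7).

For (ii), take $\|x_0\|=R$ and $T=T_\rho$, where $\rho(r)=\min\{r,\varepsilon\}$ and $\varepsilon=R/\sqrt N$. For $n\le N-2$, select $y_n$ by Lemma 3.2. Induction gives
$$\operatorname{dist}(0,A_n)^2\ge(N-n)\varepsilon^2,\quad0\le n\le N-1,$$
and this inequality also verifies the hypothesis of the lemma at each of those steps. Thus $\|u_n\|\ge\varepsilon$ for $n<N$. By (6), $\operatorname{dist}(u_n,Tu_n)=2\varepsilon/(1-\kappa)$.

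Part (iii) follows from Lemma 3.1. $\square$

**Remark 3.1.** For $\kappa=0$ and $\rho(r)=sr$, the mapping $T_\rho$ is nonexpansive. Indeed, let $x,x'\ne0$ form the angle $\alpha$, and let $O$ be a rotation in one plane by $\alpha$ which carries the direction of $x$ to that of $x'$. If $y\in T_\rho x$, then $y'=(\|x'\|/\|x\|)Oy\in T_\rho x'$. Since $\|y\|=\|x\|$ and $\langle y,Oy\rangle\ge\|y\|^2\cos\alpha$, we get $\|y-y'\|\le\|x-x'\|$. The case $x'=0$ follows from (6).

On this mapping, Mann's iteration with $\lambda=1/2$ gives $\|x_n\|=(1-s^2)^{n/2}\|x_0\|$. If $m\le d-2$, Lemma 3.2 shows that $\operatorname{dist}(0,A_n)\ge(1-s^2)^{n/2}\|x_0\|$ can be forced for all $n$ at once. Under that selection, no method with memory $m$ is ever closer to the solution than Mann's iteration.

**Corollary 3.1.** *Let $f$, $\lambda$ and $\mu$ be as in Lemma 2.2, and let $T_1,\dots,T_l$ be $\kappa$-demicontractive. Suppose that $p\in EP(f,C)$, $T_ip=\{p\}$ for all $i$, and $\|x_0-p\|\le R$. In Step 1 of Algorithm 3.1, compute $v_n,w_n$ from $u_n$ by (5), receive $y_{n,i}\in T_iu_n$, and let $y_n$ be a point among $w_n,y_{n,1},\dots,y_{n,l}$ farthest from $u_n$. Put $\varepsilon_N=\frac{6R}{1-\kappa}e^{-N/(5d)}$. Then some $n<N$ satisfies*
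$$\max_i\operatorname{dist}(u_n,T_iu_n)\le\varepsilon_N,\qquad\|u_n-v_n\|^2\le\frac{14R\,\varepsilon_N}{1-\mu}.$$

*Proof.* All the candidates for $y_n$ satisfy (3), so Lemma 3.1 gives $n<N$ with $\|u_n-y_n\|\le\varepsilon_N$. The flat $B_n$ contains $x_0$ or one of the centroids, so it meets $K_0$. Hence $\|u_n-p\|\le\|u_n-z_n\|+\|z_n-p\|\le7R$. By Lemma 2.2,
$$(1-\mu)\|u_n-v_n\|^2\le2\|u_n-p\|\,\|u_n-w_n\|\le14R\,\varepsilon_N.\qquad\square$$

The values of $T_\rho$ can be as wide as the residual itself. We now turn to the mappings $S^\eta$, whose values are arbitrarily thin in comparison. The next lemma reduces lower bounds for them to polynomial approximation. Its idea is that a method with memory $m$ involves only $m+2$ vectors at any one step, so a whole cluster of eigenvalues can be imitated in an eigenspace of dimension $m+2$.

**Lemma 3.3.** *Let $\eta\in(0,1/2]$. Let $\zeta_1,\dots,\zeta_L$ be numbers and $\Lambda_1,\dots,\Lambda_L$ nonempty compact sets of one of the following kinds:*

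(R) *$\zeta_j\in[0,1)$, $\Lambda_j\subset\mathbb R$, and $d\ge(m+2)L$;*

(C) *$\zeta_j$ and $\Lambda_j$ lie on the unit circle, $\zeta_j\neq1$, and $d\ge2(m+2)L$.*

*Suppose that $|z-\zeta_j|\le\eta|1-\zeta_j|$ for $z\in\Lambda_j$. Put $\Lambda=\bigcup_j\Lambda_j$, and suppose that*
$$\max_{z\in\Lambda}|(1-z)P(z)|\ge\gamma>0 \tag{8}$$
*for all real polynomials $P$ with $\deg P<N$ and $P(1)=1$. Then there are a unit vector $x_0$ and a linear mapping $S$ on $\mathbb R^d$ with $F(S)=\{0\}$ such that $\operatorname{res}_N\ge\gamma/3$ can be forced for $T=S^\eta$. In case (R), $S$ is symmetric with spectrum in $[0,1)$. In case (C), $S$ is orthogonal.*

*Proof.* Let $\mathbb K=\mathbb R$ in case (R) and $\mathbb K=\mathbb C$ in case (C). Consider the real subspace of $C(\Lambda,\mathbb K)$ formed by the functions $(1-z)P$ with $P$ real and $\deg P<N$. By (8), the functional $(1-z)P\mapsto P(1)$ is well defined on it and has norm at most $1/\gamma$. By the Hahn–Banach and Riesz theorems, it is the real part of integration against a measure of total variation at most $1/\gamma$. Normalizing the variation of that measure gives a probability measure $\nu$ on $\Lambda$ such that
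$$\|(1-z)P\|_{L^2(\nu)}\ge\|(1-z)P\|_{L^1(\nu)}\ge\gamma\quad\text{if }\deg P<N,\ P(1)=1. \tag{9}$$

Partition $\Lambda$ into Borel sets $\Lambda_j'\subset\Lambda_j$ and put $H_j=L^2(\Lambda_j',\nu;\mathbb K)$. Write $\mathbb R^d=E_1\oplus\dots\oplus E_L\oplus E'$ orthogonally, with $E_j=\mathbb K^{m+2}$. Let $S$ be multiplication by $\zeta_j$ on $E_j$. On $E'$, let $S=0$ in case (R) and $S=-I$ in case (C).

We select the $y_n$ so as to maintain the following property.

$(*)$ There are a real affine space $\mathcal P_n$ of dimension at most $m$, consisting of real polynomials with $\deg P\le n$ and $P(1)=1$, and $\mathbb K$-linear isometries $J_j$ from the $\mathbb K$-span of $\mathcal P_n$ in $H_j$ into $E_j$, such that $A_n=J\mathcal P_n$. Here $JP=(J_1P,\dots,J_LP,0)$.

For $n=0$, take $\mathcal P_0=\{1\}$, any isometries $J_j$, and $x_0=J1$. Then $\|x_0\|=1$.

Assume $(*)$, and write $u_n=JP$ with $P\in\mathcal P_n$. The $\mathbb K$-span of $\mathcal P_n\cup\{zP\}$ in $H_j$ has dimension at most $m+2$. Hence $J_j$ extends to an isometry of this span into $E_j$. Select
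$$y_n=J(zP).$$
Then $\operatorname{aff}(A_n\cup\{y_n\})$ is the image under $J$ of $\operatorname{aff}(\mathcal P_n\cup\{zP\})$. Once the method has chosen $A_{n+1}$, take preimages in the latter space of an affine basis of $A_{n+1}$. Let $\mathcal P_{n+1}$ be their affine hull, and restrict each $J_j$ to its span. This gives $(*)$ for $n+1$.

We must check that $y_n\in S^\eta u_n$. Let $u^j,y^j$ be the components of $u_n,y_n$ in $E_j$. Then
$$\|y^j-\zeta_ju^j\|=\|(z-\zeta_j)P\|_{H_j}\le\eta|1-\zeta_j|\,\|u^j\|.$$
We define real-linear mappings $U_j$ on $E_j$. If $u^j=0$, then $y^j=0$ and we take $U_j=\zeta_jI$. Otherwise, in case (R) take
$$U_j=\zeta_jI+\frac{\langle u^j,\cdot\rangle}{\|u^j\|^2}(y^j-\zeta_ju^j),$$
whose norm is at most $\zeta_j+\eta(1-\zeta_j)\le1$. In case (C) we have $\|y^j\|=\|u^j\|$, and we take $U_j=O_j\circ(\zeta_jI)$, where $O_j$ is a rotation in one real plane which carries $\zeta_ju^j$ to $y^j$ and satisfies $\|O_j-I\|=\|y^j-\zeta_ju^j\|/\|u^j\|$. In all cases,
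$$U_ju^j=y^j,\qquad\|U_j\|\le1,\qquad\|U_j-\zeta_jI\|\le\eta|1-\zeta_j|.$$
So $U=U_1\oplus\dots\oplus U_L\oplus S|_{E'}$ is admissible in the definition of $S^\eta$, and $Uu_n=y_n$.

Finally, for $n<N$, (9) gives $\|u_n-y_n\|=\|(1-z)P\|_{L^2(\nu)}\ge\gamma$. The conclusion follows from (4). $\square$

We need two estimates that lead to (8). The first is a quantitative form of the phenomenon found in [16].

**Lemma 3.4.** *Let $h>0$, $\eta\in(0,1/2]$ and $t_j=e^{-(L-j)h}$ for $1\le j\le L$. Let $Q$ be a polynomial with $Q(0)=1$ and $|Q|\le e^{-h}$ on every interval $[(1-\eta)t_j,(1+\eta)t_j]$. Then $\deg Q\ge(h/(2b))^L$.*

*Proof.* The function $M(s)=\ln\max_{|t|=e^s}|Q(t)|$ is nonnegative, nondecreasing and convex, and its slopes are at most $\deg Q$. Put $s_j=\ln t_j$ and $a_j=M(s_j+2)$. The disc $|t-t_j|\le6t_j$ lies in $|t|\le e^2t_j$, and the circle $|t|=t_j$ lies in $|t-t_j|\le2t_j$. Lemma 2.3 therefore gives
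$$M(s_j)\le a_j-\frac{a_j+h}{b}.$$
By convexity, the slopes of $M$ to the right of $s_j+2$ are at least $(a_j+h)/(2b)$. It follows that
$$a_{j+1}+h\ge\Big(1+\frac h{2b}\Big)(a_j+h).$$
Since $a_1\ge0$, we obtain $\deg Q\ge(a_L+h)/(2b)\ge(h/(2b))^L$. $\square$

**Lemma 3.5.** *There is an absolute constant $C_0$ with the following property. For $N\ge3$ and $\eta\in(0,1/2]$ there are $\theta_1,\dots,\theta_L\in(0,\pi]$, with $L\le C_0\,b\ln^2N$, such that every trigonometric polynomial $\varphi$ of degree at most $N$ with $|\varphi|\le1$ on all the intervals $\pm[(1-\eta)\theta_j,(1+\eta)\theta_j]$ satisfies*
$$|\varphi(z)|\le e^{12}\quad\text{for all complex }z\text{ with }|z|\le1/N.$$

*Proof.* Put $\delta=1/N$, $\sigma=1/\ln N\in(0,1)$, $h=\sigma/(32b)$ and $\tau_j=\delta((1+h)^j-1)$. Let $L$ be the first index with $\tau_L\ge\pi$, and put $\theta_j=\min\{\tau_j,\pi\}$. Then $L\le1+\ln(1+\pi N)/\ln(1+h)\le C_0\,b\ln^2N$.

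On the half-plane $\operatorname{Im}z>-\delta$, consider the harmonic function
$$\omega(z)=\operatorname{Re}\,(\delta-iz)^{1-\sigma}.$$
Since $\cos((1-\sigma)\pi/2)\ge\sigma$, we have
$$\omega(z)\ge\sigma|\delta-iz|^{1-\sigma},\qquad|\nabla\omega(z)|\le|\delta-iz|^{-\sigma}. \tag{10}$$
On the real line $\omega$ is even, and $\omega'(\theta)=(1-\sigma)\operatorname{Im}(\delta-i\theta)^{-\sigma}\ge0$ for $\theta\ge0$.

Let $\Gamma\ge0$ be the least constant such that $\ln|\varphi|\le\Gamma\omega$ on $\mathbb R$. The function $\ln|e^{iNz}\varphi(z)|-\Gamma\omega(z)$ is subharmonic and bounded above in the upper half-plane, and nonpositive on $\mathbb R$. By the Phragmén–Lindelöf principle it is nonpositive. The same applies to $\overline{\varphi(\bar z)}$ in place of $\varphi$. Thus
$$\ln|\varphi(x+iy)|\le\Gamma\omega(x+i|y|)+N|y|,\quad\forall x,y\in\mathbb R. \tag{11}$$

We claim that $\Gamma\le2N$. Suppose that $\Gamma>0$. Since $\varphi$ is periodic and $\omega$ is nondecreasing in $|\theta|$, the equality $\ln|\varphi(\theta)|=\Gamma\omega(\theta)$ holds at some $\theta\in[-\pi,\pi]$. Replacing $\varphi(z)$ by $\varphi(-z)$ if necessary, assume $\theta\ge0$. Choose $j\geq1$ with $\tau_{j-1}\le\theta\le\theta_j$, and put
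$$r=\tfrac12(\tau_j-\tau_{j-1})=\tfrac h2(\tau_{j-1}+\delta),\qquad\varrho=|\delta-i\theta|\le4.$$
Then $|\theta-\theta_j|\le2r$, $r\le h\varrho$ and $r\le\theta_j$. In particular, $|\varphi|\le1$ on $[\theta_j-\eta r,\theta_j+\eta r]$.

If $|x+iy-\theta_j|\le6r$, then $x+i|y|$ is within $8h\varrho\le\varrho/2$ of $\theta$. By (10),
$$\omega(x+i|y|)\le\omega(\theta)+16h\varrho^{1-\sigma}\le\Big(1+\frac1{2b}\Big)\omega(\theta).$$
Combining (11) with Lemma 2.3 for $k=0$, we get
$$\Gamma\omega(\theta)\le\Big(1-\frac1b\Big)\Big[\Big(1+\frac1{2b}\Big)\Gamma\omega(\theta)+6Nh\varrho\Big]\le\Big(1-\frac1{2b}\Big)\Gamma\omega(\theta)+6Nh\varrho.$$
Using (10) again, $\Gamma\le12bNh\varrho^\sigma/\sigma=\frac38N\varrho^\sigma\le2N$, as claimed.

For $|x+iy|\le\delta$ we have $\omega(x+i|y|)\le(2\delta)^{1-\sigma}\le2e/N$. Hence (11) gives $\ln|\varphi(x+iy)|\le4e+1<12$. $\square$

**Theorem 3.2.** *There are absolute constants $c,C_1>0$ with the following property. Let $m\ge0$ and $\eta\in(0,1/2]$. In each case below, there are a linear mapping $S$ on $\mathbb R^d$ with $F(S)=\{0\}$ and a unit vector $x_0$ such that the stated inequality can be forced for $T=S^\eta$ and all methods with memory $m$.*

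(i) *If $L\ge1$, $d\ge(m+2)L$, $0<\varepsilon<1/6$ and*
$$1\le N\le\Big(\frac{\ln(1/(6\varepsilon))}{2bL}\Big)^L,$$
*then $\operatorname{res}_N\ge\varepsilon$, with $S$ symmetric and with spectrum in $[0,1)$.*

(ii) *If $N\ge3$ and $d\ge C_1(m+2)\,b\ln^2N$, then $\operatorname{res}_N\ge c/N^2$, with $S$ symmetric and with spectrum in $[0,1)$.*

(iii) *If $N\ge3$ and $d\ge C_1(m+2)\,b\ln^2N$, then $\operatorname{res}_N\ge c/N$, with $S$ orthogonal.*

*Proof.* In each case we apply Lemma 3.3. Let $P$ be a real polynomial with $\deg P<N$ and $P(1)=1$.

(i) Put $h=L^{-1}\ln(1/(6\varepsilon))$ and take $t_j$ from Lemma 3.4. Let $\zeta_j=1-t_j$ and $\Lambda_j=[\zeta_j-\eta t_j,\zeta_j+\eta t_j]$. On $\Lambda$ we have $|1-z|\ge t_1/2=3\varepsilon e^h$. If (8) failed for $\gamma=3\varepsilon$, then $Q(t)=P(1-t)$ would satisfy the hypotheses of Lemma 3.4. This would give $\deg P\ge(h/(2b))^L\ge N$, a contradiction.

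For the other two cases, take $\theta_j$ from Lemma 3.5 with $\eta/6$ in place of $\eta$. Since $b(\eta/6)\le2b(\eta)$, we have $L\le2C_0\,b\ln^2N$, so $C_1=4C_0$ provides enough dimensions. Put $I_j=\{\theta\in\mathbb R:|\theta-\theta_j|\le\eta\theta_j/6\}$.

(ii) Let $\zeta_j=\cos^2(\theta_j/2)$ and $\Lambda_j=\{\cos^2(\theta/2):\theta\in I_j\}$. For $z\in\Lambda_j$, the mean value theorem gives
$$|z-\zeta_j|\le\frac{\eta\theta_j}6\cdot\frac{13\theta_j}{24}\le\frac{\eta\theta_j^2}{\pi^2}\le\eta(1-\zeta_j).$$
The function $\varphi(\theta)=\sin^2(\theta/2)P(\cos^2(\theta/2))$ is an even trigonometric polynomial of degree at most $N$, and its Taylor coefficient of $\theta^2$ is $1/4$. Lemma 3.5 and Cauchy's estimate give
$$\tfrac14\le e^{12}N^2\max_\Lambda|(1-z)P|.$$
So (8) holds with $\gamma=e^{-12}/(4N^2)$.

(iii) Let $\zeta_j=e^{i\theta_j}$ and $\Lambda_j=\{e^{i\theta}:\theta\in I_j\}$. For $z\in\Lambda_j$ we have $|z-\zeta_j|\le\eta\theta_j/6\le\eta|1-\zeta_j|$. The function $\varphi(\theta)=(1-e^{i\theta})P(e^{i\theta})$ has $|\varphi'(0)|=1$, and $|\varphi|$ is even on $\mathbb R$ because $P$ is real. Lemma 3.5 and Cauchy's estimate give (8) with $\gamma=e^{-12}/N$. $\square$

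The orders in (ii) and (iii) are the optimal ones for exact evaluations in infinite dimension, where they are attained by Chebyshev-type methods [17] and by Halpern's iteration [13].

**Corollary 3.2.** *Fix $\eta\in(0,1/2]$. Consider the mappings $S^\eta$ on $\mathbb R^d$ with $S$ symmetric and with spectrum in $[0,1)$, and starting points with $\|x_0\|\le1$. Let $N(d,m,\varepsilon)$ be the least number of evaluations with which a method with memory $m$ guarantees a residual less than $\varepsilon$, for all these problems and all selections. Put $L=\lfloor d/(m+2)\rfloor$. Then there is $c(L,\eta)>0$ such that*
$$N(d,m,\varepsilon)\ge c(L,\eta)\big(\ln(1/\varepsilon)\big)^{L},\qquad N(d,d-1,\varepsilon)\le5d\ln(6/\varepsilon)+1$$
*for $0<\varepsilon\le1/36$. In particular, a bound $N(d,m,\varepsilon)=O(\ln^k(1/\varepsilon))$ as $\varepsilon\to0$ requires $m>d/(k+1)-2$.*

*Proof.* The first inequality is trivial for $L=0$. For $L\geq1$ it follows from Theorem 3.2(i), because $\ln(1/(6\varepsilon))\ge\frac12\ln(1/\varepsilon)$. The second follows from Theorem 3.1(iii) with $\kappa=0$ and $R=1$. The last assertion follows from $L\le k$. $\square$

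**Remark 3.2.** Theorem 3.2 also applies to problem (2). The bifunction $f(x,y)=\langle x-Sx,y-x\rangle$ is monotone and of Lipschitz type. For $C=H$ and $\lambda=1$, the first subproblem in (5) has the solution $Su$. Each element of $S^\eta u$ is thus a solution of that subproblem with error at most $\eta$ times the length of the exact step.

Finally, we show that the freedom in the choice of $y_n$ cannot be dropped. With exact evaluations of a symmetric contraction, the conjugate gradient method [7] has one inertial term and stops after at most $d$ steps. A form of this survives for nonlinear mappings. The coefficients below depend on $T$, as Definition 2.1 permits, so this is an existence statement only.

**Proposition 3.1.** *Let $T:\mathbb R^d\to\mathbb R^d$ be single-valued, continuous and demicontractive. For every $x_0$ and $\delta>0$, some method with memory $1$ reaches a point within $\delta$ of $F(T)$ after at most $2^d-1$ evaluations.*

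*Proof.* Translate so that $x_0=0$, and put $g=I-T$. A method that holds the flat $\mathbb Rr$ can pass in one evaluation from $r$ to $r+\lambda g(\alpha r)$, for any real $\alpha,\lambda$.

Put $V_0=\{0\}$. As long as possible, choose $z_j\in V_{j-1}$ with $g(z_j)\notin V_{j-1}$, and put $V_j=V_{j-1}+\mathbb Rg(z_j)$. This ends with a subspace $V_k$, $k\le d$, such that $g(V_k)\subset V_k$. If $q$ is the projection of some $p\in F(T)$ onto $V_k$, then $\langle g(q),q-p\rangle=0$. By (3), $q\in F(T)$.

We claim that from any $r$, and for any $v\in V_j$, one can come arbitrarily close to $r+v$ in $2^j-1$ evaluations. This is clear for $j=0$. For $j\ge1$, write $v=v'+\lambda g(z_j)$ with $v'\in V_{j-1}$, and let $\delta'>0$.

By induction, move to a point $r_1$ within $\delta'$ of $r+Mz_j$. Then move to $r_2=r_1+\lambda g(r_1/M)$. If $M$ was chosen large enough, continuity gives $\|\lambda g(r_1/M)-\lambda g(z_j)\|\le\delta'$. By induction again, move to within $\delta'$ of $r_2-Mz_j+v'$. The result is within $3\delta'$ of $r+v$, and $2(2^{j-1}-1)+1$ evaluations were used. This proves the claim. Apply it with $r=0$ and $v=q$. $\square$

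## 4. Conclusion

For multivalued demicontractive mappings on $\mathbb R^d$ with arbitrary selections, the first $d-2$ inertial terms leave the optimal worst-case residual exactly at the level of Mann's iteration, and one more term gives a geometric rate. For linear mappings with any fixed positive relative error, a number of terms proportional to $d$ is still needed for a polynomial number of evaluations.

These results count evaluations only. We do not bound the arithmetic cost of the centroids in Algorithm 3.1, and the errors in Theorem 3.2 are worst-case errors, not those of a particular floating-point implementation. For the class in Corollary 3.2, the least memory that gives $O(\ln(1/\varepsilon))$ evaluations is greater than $d/2-2$ and at most $d-1$. Its exact value remains open.
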